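\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Zoom}{\textup{\textsc{ZoomRL}}}
\newcommand{\Zoomp}{\textup{\textsc{ZoomRL}}\ensuremath{^{+}}}
\newcommand{\Regret}{\textup{\textsc{Regret}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\DeclareMathOperator{\rad}{\mathtt{rad}}
\DeclareMathOperator{\dist}{\mathtt{dist}}
\DeclareMathOperator{\ind}{\mathtt{index}}

\title{A Telescoping Regret Proof for Zooming\\ in Model-Free Reinforcement Learning}
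\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret proofs for $Q$-learning in metric spaces usually expand each estimate into a weighted sum of samples and then track how often each sample is reused. We replace this bookkeeping by one telescoping identity. This gives a short, self-contained proof of the $\widetilde O(H^{5/2}K^{\frac{d+1}{d+2}})$ regret bound, and of its metric-dependent refinement, stated by Touati, Ali Taiga and Bellemare for their algorithm \Zoom. Here $H$ is the horizon, $K$ the number of episodes and $d$ the covering dimension. We also show that the printed statements are false in full generality, so what we prove is a corrected form. For the unchanged algorithm, the bounds hold with a constant that depends on the doubling constant of the space. If each update is also applied to the ancestors of the selected ball, they hold on every compact metric space with an absolute constant. The same proof covers misspecification.
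\end{abstract}

\section{Introduction}

A reinforcement learning agent in a continuous state-action space has to pool experience from nearby points. The algorithm \Zoom{} of \citet{touati2020} does so by running optimistic $Q$-learning on a growing family of balls, which become smaller where the agent goes often. Their main theorem bounds the regret by packing numbers of the space, assuming only that the optimal action-value function is $L$-Lipschitz. It yields the rate $\widetilde O(H^{5/2}K^{\frac{d+1}{d+2}})$.

Their analysis follows the template of \citet{jin2018}. One proves a two-sided confidence bound for every estimate, sums over episodes, exchanges a double sum, and evaluates an infinite series of learning-rate weights. Our starting point is that the update $e_t=(1-\alpha_t)e_{t-1}+\alpha_tz_t$ with $\alpha_t=\frac{H+1}{H+t}$ can be summed as it stands. Multiplied by $H+t$, it reads $He_t+te_t-(t-1)e_{t-1}=(H+1)z_t$. Hence
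\begin{equation}\label{eq:identity}
H\sum_{t=1}^n e_t+ne_n=(H+1)\sum_{t=1}^n z_t .
\end{equation}
If $e_t$ is the error of an optimistic estimate, then $ne_n\ge0$ can be dropped, and \eqref{eq:identity} bounds the total error of a ball at once. We need no upper confidence bound on an individual error, no exchange of sums and no series. The only outside tool is the Azuma--Hoeffding inequality. Section~\ref{sec:proof} contains the entire proof.

The theorem cannot be proved exactly as printed. It needs two corrections, and Proposition~\ref{prop:false} gives a counterexample for each.
\begin{enumerate}
\item The original proof assumes that a ball's counter advances whenever one of its children is selected. \Zoom{} does not do this, and its regret can be $\Omega(K^{5/6})$ where $\widetilde O(K^{3/4})$ is claimed. We prove the bound for the \emph{unchanged algorithm} on doubling spaces, which include all compact subsets of finite-dimensional normed spaces. We prove it on \emph{every compact metric space} after a one-line change that makes the counters advance.
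\item The coefficient $L+\sqrt{H^5\imath}$ of the refined bound, where $\imath$ is a logarithmic factor, must be $HL+\sqrt{H^5\imath}$. This is also what the original calculation gives once it is summed over the $H$ steps. The change affects neither the worst-case bound nor the range $L\le\sqrt{H^3\imath}$.
\end{enumerate}

\section{Related Work}

\textbf{Exploration in metric spaces:}
The learning rate, the Hoeffding bonus and the idea of losing a factor $1+1/H$ per step are due to \citet{jin2018}. Identity~\eqref{eq:identity} is a finite-sum counterpart of the series in their Lemma~4.1(c), and our proof of optimism is a shortened, one-sided version of theirs. \citet{song2019} carried their analysis over to a fixed net and obtained the same worst-case rate. Theirs is the simplest earlier proof of this rate that we know, and it does not treat adaptive partitions. We also use the standard expression of regret as a sum of gaps, a form of the performance difference lemma of \citet{kakade2002}.

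\medskip\noindent
\textbf{Adaptive discretization:}
The domains, indices and activation rule of \Zoom{} come from contextual zooming \citep{slivkins2014}. So do the packing argument and the device of charging to a ball the round that created it, both of which \citet{touati2020} also use. \citet{sinclair2019} state a similar regret bound for an algorithm whose children inherit their parent's statistics. \citet{cao2020} and \citet{sinclair2021} study the finer zooming dimension, under an additional Lipschitz assumption on $V^\star$. In the corrected version of their paper, Cao and Krishnamurthy observe that inheritance makes a sample appear many times with the same weight. Their repair adds a buffering phase and costs factors in $H$ and in the doubling constant. The difficulty in \Zoom{} is of the same kind. Updating all ancestors of a cell, our remedy for general spaces, is familiar from tree-based bandit algorithms \citep{bubeck2009}.

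\section{Problem Statement}

\subsection{Episodic Reinforcement Learning and Regret}

An episodic MDP has states $\calS$, actions $\calA$, horizon $H$, transition kernels $\PP_h$ and rewards $r_h:\calS\times\calA\to[0,1]$. Write $V_h^\pi$ for the value of a policy $\pi$ from step $h$ on, and $[\PP_hV](x)=\mathbb{E}_{s'\sim\PP_h(\cdot\mid x)}V(s')$. Under the usual measurability conventions, the optimal values lie in $[0,H]$ and satisfy
\[
Q_h^\star=r_h+\PP_hV_{h+1}^\star,\qquad V_h^\star(s)=\sup_aQ_h^\star(s,a),\qquad V_{H+1}^\star=0 .
\]
In episode $k\in[K]$ the agent starts at a state $s_1^k$, which may be arbitrary. It follows a policy $\pi_k$ and visits the pairs $x_h^k=(s_h^k,a_h^k)$. Its regret is
\[
\Regret(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_1^k).
\]

\subsection{Metric space}

The space $\calX=\calS\times\calA$ is compact under a metric $\dist$ and has diameter at most $1$.

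\begin{assumption}[Lipschitz $Q^\star$]\label{assum:lip}
$|Q_h^\star(x)-Q_h^\star(x')|\le L\dist(x,x')$ for all $h\in[H]$ and $x,x'\in\calX$.
\end{assumption}

Balls are closed. An \emph{$r$-packing} is a set whose points are more than $r$ apart. Let $M(r)$ be the largest size of an $r$-packing of $\calX$, and $N(r)$ the least number of balls of radius $r$ that cover $\calX$. The \emph{covering dimension} is the least $d\ge0$ such that $N(r)\le r^{-d}$ for all $r\in(0,1]$. Thus $M(r)\le N(r/2)\le(2/r)^d$.

The \emph{doubling constant} $\Lambda$ is the supremum, over $r>0$, of the size of an $r$-packing contained in a ball of radius $2r$. For a subset of a $D$-dimensional normed space, comparing volumes gives $\Lambda\le5^D$.

\section{The \Zoom{} algorithm}\label{sec:alg}

Fix a failure probability $p\in(0,1)$ and put
\[
\imath=\log(4HK^2/p),\qquad \alpha_t=\frac{H+1}{H+t},\qquad u_t=4\sqrt{H^3\imath/t}.
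\]
Each step $h$ has its own family of balls, initially a single ball of radius $1$. A ball $B$ has a center $x_B$, a radius $\rad(B)$, a counter $n_h(B)$ that starts at $0$, and an estimate $\hQ_h(B)$ that starts at $H$. Its \emph{domain} is the part of $B$ outside all balls of strictly smaller radius in the family. It is \emph{relevant} to a state $s$ if its domain contains some pair $(s,a)$. Define
\begin{align*}
\ind_h(B)&=L\rad(B)+\min_{B':\,\rad(B')\ge\rad(B)}\big\{\hQ_h(B')+L\dist(x_B,x_{B'})\big\},\\
\hV_h(s)&=\min\Big\{H,\ \max_{B\text{ relevant to }s}\ind_h(B)\Big\},\qquad \hV_{H+1}=0 .
\end{align*}
A superscript $k$ denotes the value at the start of episode $k$. At step $h$ of episode $k$, \Zoom{} does the following.
\begin{enumerate}
\item \textbf{Select} a ball $B_h^k$ of largest index among those relevant to $s_h^k$. Play an action $a_h^k$ such that $x_h^k$ is in its domain, and observe the reward and $s_{h+1}^k$.
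\item \textbf{Update} $B=B_h^k$. Increase $n_h(B)$ by one, call the result $t$, and set
\[
\hQ_h(B)\leftarrow(1-\alpha_t)\hQ_h(B)+\alpha_t\big(r_h(x_h^k)+\hV_{h+1}^k(s_{h+1}^k)+u_t+2L\rad(B)\big).
\]
\item \textbf{Activate.} If $n_h^k(B_h^k)\ge\rad(B_h^k)^{-2}$, create a \emph{child} of $B_h^k$ with center $x_h^k$ and half its radius.
\end{enumerate}
Free choices are made by any rule fixed at the start of the episode, and this defines $\pi_k$.

We write \Zoomp{} for the same algorithm with the update applied to $B_h^k$ \emph{and to each of its ancestors}, each with its own counter and radius. This needs no new parameter or oracle, and at most $1+\log_4K$ extra updates per step.

\paragraph{Comparison with \citet{touati2020}:}
Their analysis bounds the index of the selected ball through its parent's estimate. When it regroups the resulting double sum (the term $\bigtriangleup$ in their Section~6.1), it lets the parent's counter increase with every such use. In \Zoom{} the counter does not move when a child is selected, so the same weight recurs and the regrouping is not valid. We use the estimate of a ball only in episodes that update it.

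\section{Main results}

Put $\kappa=\sqrt\Lambda$ for \Zoom{} and $\kappa=1$ for \Zoomp. All constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}[Worst case guarantee]\label{thm:worst}
Under Assumption~\ref{assum:lip}, either algorithm satisfies, with probability at least $1-p$,
\[
\Regret(K)=O\Big(\kappa\,\big(HL+\sqrt{H^5\imath}\big)K^{\frac{d+1}{d+2}}\Big).
\]
For $L\ge1$ this is $O(\kappa\sqrt{H^5\imath}\,LK^{\frac{d+1}{d+2}})$.
\end{theorem}

\begin{theorem}[Refined regret bound]\label{thm:refined}
Under Assumption~\ref{assum:lip}, either algorithm satisfies, with probability at least $1-p$ and simultaneously for all $r_0\in(0,1)$,
\[
\Regret(K)=O\Big(\big(HL+\sqrt{H^5\imath}\big)\Psi(r_0)\Big),
\qquad\text{where}\quad
\Psi(r_0)=\kappa Kr_0+\sum_{\substack{r=2^{-i},\ i\ge0\\ r\ge r_0}}\frac{M(r)}{r}.
\]
\end{theorem}

To deduce Theorem~\ref{thm:worst}, take $r_0=2K^{-1/(d+2)}$. Then $\Psi(r_0)\le\kappa Kr_0+(2/r_0)^{d+1}\le3\kappa K^{\frac{d+1}{d+2}}$. If this $r_0$ is at least $1$, the trivial bound $\Regret(K)\le HK\le HKr_0$ suffices.

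The sum in $\Psi$ contains a term with $r<2r_0$, so
\begin{equation}\label{eq:psi}
\Psi(r_0)\ge Kr_0+\frac1{2r_0}\ge\sqrt K .
\end{equation}
The additive terms $H^2+\sqrt{H^3K\imath}$ of the original statement are therefore not needed.

\subsection{Result For The Misspecified Case}

\begin{assumption}[Approximately Lipschitz $Q^\star$]\label{assum:approx}
For each $h\in[H]$ there is an $L$-Lipschitz function $f_h$ with $|Q_h^\star-f_h|\le\epsilon$ on $\calX$.
\end{assumption}

\begin{theorem}[Misspecified case]\label{thm:approx}
Under Assumption~\ref{assum:approx}, Theorem~\ref{thm:refined} holds with an additional term $O(HK\epsilon)$.
\end{theorem}

The proof only shifts two definitions by multiples of $\epsilon$; see Appendix~\ref{app:approx}.

\subsection{Why The Corrections Are Needed}

Theorems~5.1 and~5.2 of \citet{touati2020} assert the bounds for \Zoom{} with $\kappa=1$, and the second has $L$ in place of $HL$.

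\begin{proposition}\label{prop:false}\leavevmode
\begin{enumerate}
\item[(a)] There is a fixed compact space with $d\le2$ and the following property. For any fixed $p$ and arbitrarily large $K$, it carries an MDP with $H=2$ and $L=1$ on which \Zoom{} has regret $\Omega(K^{5/6})$ with probability $1-o(1)$.
\item[(b)] No algorithm satisfies Theorem~\ref{thm:refined} with $\kappa=1$ and $L$ in place of $HL$, even with the additional terms $H^2+\sqrt{H^3K\imath}$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:false}. They play no part in the proofs of the upper bounds.

\section{Proof of Theorem~\ref{thm:refined}}\label{sec:proof}

We treat both algorithms together. The Azuma--Hoeffding inequality says that martingale differences with $|D_i|\le c_i$ satisfy $\Pr[\sum_iD_i\ge\lambda]\le\exp(-\lambda^2/(2\sum_ic_i^2))$ for $\lambda>0$.

\begin{lemma}[The partition]\label{lem:partition}
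Fix a step $h$ and a ball $B$ of radius $r$.
\begin{enumerate}
\item[(a)] The domains cover $\calX$, and the centers of the balls of radius $r$ are more than $r$ apart.
\item[(b)] The first $r^{-2}$ updates of $B$ occur in episodes that select $B$ and create no ball. Every later selection of $B$ creates a child.
\item[(c)] If episode $k$ updates $B$, then $\dist(x_h^k,x_B)\le2r$ and $\hV_h^k(s_h^k)\le\hQ_h^k(B)+2Lr$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A point is in the domain of a smallest ball containing it. A new ball of radius $r$ is centered in the domain of its parent, hence outside all earlier balls of radius $r$.
(b) This is the activation rule, since a ball without children is updated only when it is selected.
(c) Each child is centered in its parent, so summing radii along the path from $B$ to $B_h^k$ gives $\dist(x_{B_h^k},x_B)\le2r-2\rad(B_h^k)$. Now use $x_h^k\in B_h^k$, and take $B'=B$ in the index of $B_h^k$.
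\end{proof}

Define the overestimate, the gap and the noise by
\[
\phi_h^k=(\hV_h^k-V_h^\star)(s_h^k),\qquad
g_h^k=V_h^\star(s_h^k)-Q_h^\star(x_h^k),\qquad
\xi_h^k=V_{h+1}^\star(s_{h+1}^k)-[\PP_hV_{h+1}^\star](x_h^k).
\]
Then $0\le g_h^k\le H$ and $|\xi_h^k|\le H$. Moreover, $\xi_h^k$ has mean zero given everything that precedes the draw of $s_{h+1}^k$.

For a ball $B$ of radius $r$ at step $h$, let $k_1<k_2<\cdots$ be the episodes that update it. Let $e_t$ be the value of $\hQ_h(B)-Q_h^\star(x_B)$ after $t$ updates, so that $0\le e_0\le H$. By the Bellman equation, the update reads
\begin{equation}\label{eq:rec}
e_t=(1-\alpha_t)e_{t-1}+\alpha_tz_t,\qquad z_t=\phi_{h+1}^{k_t}+\xi_h^{k_t}+u_t+b_t,
\end{equation}
where $b_t=2Lr+Q_h^\star(x_h^{k_t})-Q_h^\star(x_B)$. Lemma~\ref{lem:partition}(c) gives $0\le b_t\le4Lr$.

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-p/2$, we have $e_t\ge0$ for all balls and all $t$, and $\phi_h^k\ge0$ for all $h$ and $k$.
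\end{lemma}

\begin{proof}
Fix $t\ge1$. As $\alpha_1=1$, the error $e_t$ is a convex combination $\sum_{i\le t}w_iz_i$ with $w_i=\alpha_i\prod_{i<j\le t}(1-\alpha_j)$. The weights increase, because $w_{i+1}/w_i=(H+i)/i$. Hence $\sum_iw_i^2\le w_t=\alpha_t\le2H/t$.

Consider the $j$-th ball created at step $h$, and set $\xi_h^{k_i}=0$ if its $i$-th update never happens. Whether it is updated is decided before the next state is drawn, so the $\xi_h^{k_i}$ are martingale differences. Therefore
\[
\Pr\Big[\sum_{i\le t}w_i\xi_h^{k_i}\le-u_t\Big]\le\exp\Big(-\frac{tu_t^2}{4H^3}\Big)=e^{-4\imath}.
\]
Only triples $(h,j,t)\in[H]\times[K]\times[K]$ matter, so with probability at least $1-p/2$ none of these events occurs.

Now use downward induction on $h$, starting from $\phi_{H+1}^k=0$. If $\phi_{h+1}^k\ge0$ for all $k$, then $z_i\ge\xi_h^{k_i}+u_t$ for $i\le t$, and so $e_t\ge0$. Thus $\hQ_h(B')\ge Q_h^\star(x_{B'})$ for every ball $B'$ at all times. By the Lipschitz property, $\ind_h(B)\ge Q_h^\star(x)$ whenever $x\in B$. Since the domains cover $\calX$ and $V_h^\star\le H$, it follows that $\hV_h^k\ge V_h^\star$.
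\end{proof}

\subsection{Regret Analysis}

Put $\gamma=1+1/H$ and $A=L+\sqrt{H^3\imath}$. The \emph{cost} of episode $k$ at step $h$ is
\[
\sigma_h^k=\phi_h^k+g_h^k-\gamma\,(\phi_{h+1}^k+\xi_h^k).
\]
We sum the costs over one ball, then over one step, then over all steps. The next two lemmas are deterministic statements on the event of Lemma~\ref{lem:opt}. On that event $\sigma_h^k\le3H\le3A$, because $\phi_h^k+g_h^k=\hV_h^k(s_h^k)-Q_h^\star(x_h^k)\le H$.

\begin{lemma}[Cost of a ball]\label{lem:ball}
The first $n\ge1$ updates of a ball of radius $r$ satisfy $\sum_{t=1}^n\sigma_h^{k_t}\le17A\,(rn+\sqrt n)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:partition}(c) gives $\phi_h^{k_t}+g_h^{k_t}\le e_{t-1}+4Lr$. Since $e_0\le H$ and $e_n\ge0$, identity~\eqref{eq:identity} gives
\[
\sum_{t=1}^ne_{t-1}\le H+\sum_{t=1}^ne_t\le H+\gamma\sum_{t=1}^nz_t .
\]
Substituting $z_t$ from \eqref{eq:rec} and using $\gamma\le2$, we obtain
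\[
\sum_{t=1}^n\sigma_h^{k_t}\le H+4Lrn+2\sum_{t=1}^n(u_t+b_t)\le12Lrn+17\sqrt{H^3\imath\,n}.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of a step]\label{lem:step}
For all $h\in[H]$ and $r_0\in(0,1)$, we have $\sum_{k=1}^K\sigma_h^k\le O(A\,\Psi(r_0))$.
\end{lemma}

\begin{proof}
Charge to each ball $B$ of radius $r$ the episode that created it, if any, and the episodes of its first $r^{-2}$ updates (all its updates, if there are fewer). By Lemma~\ref{lem:partition}(b), every episode is charged exactly once. Say $B$ is charged $N_B\le r^{-2}+1$ episodes. Since $rn\le\sqrt n$ for $n\le r^{-2}$, Lemma~\ref{lem:ball} bounds their total cost by $O(A\sqrt{N_B})=O(A/r)$. There are at most $M(r)$ balls of radius $r$, so the balls with $r\ge r_0$ account for the sum in $\Psi$. It remains to treat the episodes charged to smaller balls.

\emph{For \Zoom.} A parent of radius $2r$ has been selected more than $(2r)^{-2}$ times, and it has at most $\Lambda$ children by Lemma~\ref{lem:partition}(a). So there are at most $4\Lambda r^2K$ balls of radius $r$. By Cauchy--Schwarz, their values $\sqrt{N_B}$ sum to at most $\sqrt{4\Lambda r^2K\cdot K}=2\sqrt\Lambda\,Kr$. Summing over dyadic $r<r_0$ bounds the remaining cost by $O(A\sqrt\Lambda\,Kr_0)$.

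\emph{For \Zoomp.} Let $\rho$ be the power of two in $[r_0,2r_0)$. Each remaining episode selects a ball of radius at most $\rho$, and so updates exactly one ball of radius $\rho$. Charge it to that ball instead. A ball of radius $\rho$ with $n$ updates is now charged its creation and all $n$ updates. By Lemma~\ref{lem:ball} and $\sqrt n\le\rho n+1/\rho$, these cost at most $O(A(\rho n+1/\rho))$. Summing over the balls of radius $\rho$ gives $O(A(K\rho+M(\rho)/\rho))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
Let $Y_k=\sum_{h=1}^H(g_h^k-\gamma^h\xi_h^k)$. The Bellman equation gives
\[
\sum_hg_h^k=V_1^\star(s_1^k)-\sum_hr_h(x_h^k)+\sum_h\xi_h^k .
\]
So the mean of $Y_k$, given the past, $\pi_k$ and $s_1^k$, is $(V_1^\star-V_1^{\pi_k})(s_1^k)$. Also $|Y_k|\le4H^2$, because $\gamma^H\le3$. By Azuma--Hoeffding, with probability at least $1-p/2$,
\[
\Regret(K)\le\sum_{k=1}^KY_k+O(H^2\sqrt{K\imath}).
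\]
In the weighted sum of the costs of one episode, the overestimates telescope. On the event of Lemma~\ref{lem:opt},
\[
\sum_{h=1}^H\gamma^{h-1}\sigma_h^k=\phi_1^k+\sum_{h=1}^H\big(\gamma^{h-1}g_h^k-\gamma^h\xi_h^k\big)\ge Y_k .
\]
Summing over $k$ and applying Lemma~\ref{lem:step} gives $\sum_kY_k\le O(HA\,\Psi(r_0))$. By \eqref{eq:psi}, this bound absorbs $H^2\sqrt{K\imath}$. Neither of the two events depends on $r_0$.
\end{proof}

\section{Conclusion}

With the learning rate $\frac{H+1}{H+t}$, optimism and one identity control the cumulative error of a $Q$-learning estimate. The regret of a zooming algorithm is then bounded by dividing the episodes among balls that they update. This proves the guarantees of \Zoom{} on doubling spaces, and those of \Zoomp{} on all compact metric spaces. For \Zoom{} the factor $\kappa$ cannot be removed, but we do not know whether $\sqrt\Lambda$ is its correct order.

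\begin{thebibliography}{9}

\bibitem[Bubeck et~al.(2009)]{bubeck2009}
Bubeck, S., Munos, R., Stoltz, G., and Szepesv\'ari, C. (2009).
Online optimization in X-armed bandits.
In \emph{Advances in Neural Information Processing Systems}, pages 201--208.

\bibitem[Cao and Krishnamurthy(2020)]{cao2020}
Cao, T. and Krishnamurthy, A. (2020).
Provably adaptive reinforcement learning in metric spaces.
In \emph{Advances in Neural Information Processing Systems}. Corrected version: arXiv:2006.10875.

\bibitem[Jin et~al.(2018)]{jin2018}
Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M.~I. (2018).
Is Q-learning provably efficient?
In \emph{Advances in Neural Information Processing Systems}, pages 4863--4873.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. (2002).
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}.

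\bibitem[Sinclair et~al.(2019)]{sinclair2019}
Sinclair, S.~R., Banerjee, S., and Yu, C.~L. (2019).
Adaptive discretization for episodic reinforcement learning in metric spaces.
arXiv:1910.08151.

\bibitem[Sinclair et~al.(2021)]{sinclair2021}
Sinclair, S.~R., Banerjee, S., and Yu, C.~L. (2021).
Adaptive discretization in online reinforcement learning.
arXiv:2110.15843.

\bibitem[Slivkins(2014)]{slivkins2014}
Slivkins, A. (2014).
Contextual bandits with similarity information.
\emph{Journal of Machine Learning Research}, 15:2533--2568.

\bibitem[Song and Sun(2019)]{song2019}
Song, Z. and Sun, W. (2019).
Efficient model-free reinforcement learning in metric spaces.
arXiv:1905.00475.

\bibitem[Touati et~al.(2020)]{touati2020}
Touati, A., Ali Taiga, A., and Bellemare, M.~G. (2020).
Zooming for efficient model-free reinforcement learning in metric spaces.
arXiv:2003.04069.

\end{thebibliography}

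\appendix

\section{Misspecified Setting: Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We may assume $\epsilon\le1$, since the regret is at most $HK$. Put $\theta_h=2(H+1-h)\epsilon$ and change two definitions:
\[
\phi_h^k=(\hV_h^k-V_h^\star)(s_h^k)+\theta_h,\qquad
e_t=\hQ_h(B)-f_h(x_B)+\theta_{h+1}+\epsilon\quad\text{after $t$ updates}.
\]
Then $\phi_{H+1}^k=0$ and $0\le e_0\le3H$. Recursion~\eqref{eq:rec} holds with
\[
b_t=2Lr+\epsilon+Q_h^\star(x_h^{k_t})-f_h(x_B)\in[0,\,4Lr+2\epsilon].
\]
In the proof of Lemma~\ref{lem:opt}, the inequalities $e_t\ge0$ now give $\ind_h(B)\ge f_h(x)-\theta_{h+1}-\epsilon\ge Q_h^\star(x)-\theta_h$ for $x\in B$. So $\phi_h^k\ge0$, and that lemma holds as stated.

In the regret analysis we now have $\sigma_h^k\le5H$ and $\phi_h^{k_t}+g_h^{k_t}\le e_{t-1}+4Lr+2\epsilon$. Hence Lemma~\ref{lem:ball} holds for $\sigma_h^k-6\epsilon$, with $19$ in place of $17$, and Lemma~\ref{lem:step} also holds for $\sigma_h^k-6\epsilon$. The final step is unchanged and gains a term of at most $18HK\epsilon$. \qed

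\section{Counterexamples}\label{app:false}

\subsection{Proof of Proposition~\ref{prop:false}(a)}

The idea is to give a bad action a ball whose estimate freezes while it is still too high. That ball has so many children that none of them collects enough data to correct it.

\paragraph{The space.}
Let $\calS$ consist of a state $z$ of height $|z|=0$ and, for each $r\in\{\frac14,\frac18,\dots\}$, of $r^{-2}/16$ states $s$ of height $|s|=r$. Let $\calA=\{\sfa,\sfb\}$. Pairs with different actions are at distance $1/2$. Distinct pairs $(s,c)$ and $(s',c)$ are at distance $\max\{|s|,|s'|\}$. This is a compact ultrametric space. For $r\ge1/2$ we have $N(r)=1$. For $r<1/2$, taking as centers the pairs whose state is $z$ or has height above $r$ gives $N(r)\le2(1+r^{-2}/12)\le r^{-2}$. So $d\le2$.

\paragraph{The MDP.}
Let $\eta$ be a small power of two and $\rho=4\eta^2$. Let $U$ and $W$ be the sets of states of heights $\rho$ and $\eta$. Put
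\[
m=|U|=\rho^{-2}/16,\qquad K=m\eta^{-2}=\eta^{-6}/256,\qquad T=2\rho^{-2}=2\eta^{-2}|W| .
\]
Initial states are independent and uniform on $U$. At step~1, action $\sfa$ pays $0$ and leads to a uniform state of $W$, while action $\sfb$ pays $\eta/8$ and leads to $z$. Step~2 pays nothing. Assumption~\ref{assum:lip} holds with $L=1$. Call an episode a \emph{$c$-episode} if its first action is $c$. Every $\sfa$-episode has regret $\eta/8$.

A binomial variable $X$ with mean $\mu$ satisfies the Chernoff bound $\Pr[X\ge2\mu]\le e^{-\mu/3}$. By a union bound, the following hold with probability $1-o(1)$ as $\eta\to0$.
\begin{enumerate}
\item[(i)] Each state of $U$ starts at most $2\eta^{-2}$ episodes.
\item[(ii)] Each state of $W$ is reached at most $4\eta^{-2}$ times in the first $T$ $\sfa$-episodes.
\end{enumerate}
We show that (i) and (ii) allow at most $T$ $\sfb$-episodes. The regret is then at least $(K-T)\eta/8=\Omega(K^{5/6})$.

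Call the quantity multiplied by $\alpha_t$ in an update its \emph{target}. As in Lemma~\ref{lem:opt}, an estimate after $t\ge1$ updates is an average of its targets, with weights at most $\alpha_t\le3/t$. In particular the bonuses $u_i$ contribute at most $(3/t)\sum_{i\le t}u_i\le6u_t$ to it.

\paragraph{The balls.}
In an ultrametric space, each child is contained in its parent, and the balls of one radius at one step are disjoint by Lemma~\ref{lem:partition}(a). At each step this implies:
\begin{enumerate}
\item[$(*)$] If $E$ has diameter at most $r/2$, then at most $r^{-2}+1$ visits to $E$ select a ball of radius $r$.
\end{enumerate}
Indeed, these visits all select the same ball, and visit number $r^{-2}+1$ creates a child containing $E$.

Apply $(*)$ at step~1 to $E_c=U\times\{c\}$, which has diameter $\rho$. At most $\sum_{r=2^{-i}\ge2\rho}2r^{-2}\le\rho^{-2}$ visits to $E_c$ occur before there is a ball $P_c\supseteq E_c$ of radius $\rho$. The next $\rho^{-2}$ visits select $P_c$. So after $T$ $c$-episodes, the balls containing $E_c$ with radius in $[2\rho,1/4]$ are never updated again, and $P_c$ has had at least $\rho^{-2}$ updates. It receives at most $m$ more, since each creates a child with a new center in $E_c$.

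\paragraph{Action $\sfa$ always has index at least $\eta/4$.}
A ball of radius below $\eta$ that contains a pair of $W\times\calA$ contains no other point. By (ii), at step~2 no such ball of radius $\eta/2$ becomes a parent during the first $T$ $\sfa$-episodes. An index is at least the radius of its ball, so $\hV_2^k(s_2^k)\ge\eta/2$ in those episodes.

Now let $B$ be a ball at step~1 that meets $E_\sfa$. If $\rad(B)\ge1/2$, its index is at least $1/2$. Otherwise $x_B\in E_\sfa$, and we check every ball $B'$ in the minimum that defines the index.
\begin{itemize}
\item If $\rad(B')\ge1/2$, all targets of $B'$ are at least $1$, so $\hQ_1(B')\ge1$.
\item If $x_{B'}\in E_\sfb$, then $\dist(x_B,x_{B'})=1/2$.
\item Suppose $x_{B'}\in E_\sfa$ and $\rho\le\rad(B')\le1/4$. Then $\hQ_1(B')\ge\eta/2$ through the first $T$ $\sfa$-episodes. After that only $P_\sfa$ can change, through at most $m$ updates with $\alpha_t\le3\rho^2$. So $\hQ_1(B')\ge(1-3\rho^2m)\eta/2\ge\eta/4$ at all times.
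\item If $x_{B'}\in E_\sfa$ and $\rad(B')<\rho$, then $B'$ is a single point. By (i), all its bonuses are at least $u_{2\eta^{-2}}\ge\eta$, so $\hQ_1(B')\ge\eta$.
\end{itemize}

\paragraph{After $T$ $\sfb$-episodes, action $\sfb$ has index below $\eta/4$.}
At step~2, a parent of radius $2r$ has had $t>(2r)^{-2}$ updates, so its estimate is at most $6u_t+4r=O(r\sqrt\imath)$. Using the parent in the index gives $\hV_2^k(s_2^k)=O(\rad(B_2^k)\sqrt\imath)$. This also holds when the initial ball is selected, since $\hV_2^k\le2$. Apply $(*)$ to the two points $(z,\sfa)$ and $(z,\sfb)$. It shows that the radii selected at $z$ in the first $T$ $\sfb$-episodes sum to at most
\[
T\rho+\sum_{r=2^{-i}\ge\rho}2(r^{-2}+1)\,r=O(1/\rho).
\]
So the values $\hV_2^k(z)$ in these episodes sum to $O(\sqrt\imath/\rho)$.

The parent $P'$ of $P_\sfb$ has had $t>(2\rho)^{-2}$ updates, all in these episodes. From then on,
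\[
\hQ_1(P')\le\eta/8+4\rho+6u_t+(3/t)\,O(\sqrt\imath/\rho)=\eta/8+O(\rho\sqrt\imath).
\]
Any ball whose domain now meets $E_\sfb$ has radius at most $\rho$ and center in $E_\sfb$. Its index is at most $\hQ_1(P')+2\rho$. Since $\rho=4\eta^2$ and $\imath$ grows only like $\log(1/\eta)$, this is less than $\eta/4$ for small $\eta$. Hence $\sfb$ is never played at step~1 again. \qed

\subsection{Proof of Proposition~\ref{prop:false}(b)}

Let $H$ be a large power of two, $L=H^3$, $K=L^2$ and $p=1/10$. Take $2K$ states and two actions, with all distinct pairs at distance $1/L$. Every state, initial or not, is drawn independently and uniformly. For each $(h,s)$, a fair coin chooses one action to pay $1$, and the other pays $0$. Then $Q_h^\star=r_h+H-h$ is $L$-Lipschitz.

With probability at least $1/2$, the state $s_h^k$ has not been seen before at step $h$. In that case any algorithm picks the wrong action with probability $1/2$. So for some outcome of the coins, the expected regret is at least $HK/4$. Since the regret is at most $HK$, it is at least $HK/8$ with probability at least $1/8>p$.

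On the other hand, $M(r)=1$ for $r\ge1/L$, so $\Psi(1/L)\le3L$ when $\kappa=1$. The proposed bound is then
\[
O\big((L+\sqrt{H^5\imath})L+H^2+\sqrt{H^3K\imath}\big)=O(K),
\]
which is less than $HK/8$ for large $H$. \qed

\end{document}
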